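\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{condition}{Condition}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\Bud}{\mathsf{B}}

\title{Curvature at the First-Order Exponent in\\ Private Stochastic Non-Convex Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how accurately a second-order stationary point (SOSP) of a non-convex population risk on $\R^d$ can be found from $n$ samples under $(\epsilon,\delta)$-differential privacy. Published polynomial-time methods lose accuracy in two places: \textbf{(i)} they bound the negative curvature only by the square root of the gradient error, and \textbf{(ii)} they keep drawing fresh samples. With $\xi=\sqrt d/(n\epsilon)$, the best of them reach gradient norm $\tO(n^{-1/3}+\xi^{1/2})$ and negative curvature $\tO(n^{-1/6}+\xi^{1/4})$. We give a polynomial-time algorithm that makes \emph{both} errors $\tO(d^{1/4}n^{-1/2}+(d/(n\epsilon))^{2/3})$. This raises the exponent of $n\epsilon$ in the curvature error from $1/4$ to $2/3$. A second tuning improves both published bounds in every dimension. The main observation is that randomly signed escape steps move the model diffusively, which makes its Hessian cheap to track privately. The guarantees extend to distributed learning with heterogeneous data. For bounded losses and constant $\epsilon$, an exponential-time variant finds an $\alpha$-SOSP at the optimal rate $\alpha=\tO(n^{-1/2})$ for all $d\le n^{2/3}$.
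\end{abstract}

\section{Introduction}

Learning from sensitive records calls for optimization methods that generalize to the population and satisfy differential privacy (DP)~\cite{dmns}. For a non-convex loss, a small gradient is a weak guarantee, since saddle points also have one. One therefore asks for a second-order stationary point (SOSP), where the Hessian has no large negative eigenvalue either.

Write $\xi=\sqrt d/(n\epsilon)$. Tao, Zhang, Yu, Cheng, Dressler and Wang~\cite{tao} corrected an analysis of Ganesh et al.~\cite{ganesh}. They privately found a point with population gradient norm $\alpha=\tO(n^{-1/3}+\xi^{2/5})$ and negative curvature $O(\sqrt\alpha)$, and also treated heterogeneous clients. Liu and Talwar~\cite{lt} reached $\alpha=\tO(n^{-1/3}+\xi^{1/2})$, a rate since extended to minimax problems~\cite{xu}.

\medskip\noindent{\bf Limitations in the State-of-the-Art.} \textbf{(i)} These curvature bounds decay with half the exponent of the gradient bounds. Escaping flatter saddles takes many more steps, and each step consumes privacy. \textbf{(ii)} The data are divided among the stages of the algorithm. This gives a sampling error of $n^{-1/3}$ for the gradient and $n^{-1/6}$ for the curvature, even in small dimension.

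\medskip\noindent{\bf Our Contributions.} Theorem~\ref{th-main} gives a sample bound with separate gradient and curvature tolerances, under the assumptions of~\cite{tao}. Table~\ref{tab} shows two consequences.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
 & Gradient norm & Negative curvature\\
\midrule
Tao et al.~\cite{tao} & $n^{-1/3}+\xi^{2/5}$ & $n^{-1/6}+\xi^{1/5}$\\
Liu and Talwar~\cite{lt} & $n^{-1/3}+\xi^{1/2}$ & $n^{-1/6}+\xi^{1/4}$\\
Corollary~\ref{co-rates}(a) & $d^{1/4}n^{-1/2}+d^{1/3}\xi^{2/3}$ & $d^{1/4}n^{-1/2}+d^{1/3}\xi^{2/3}$\\
Corollary~\ref{co-rates}(b) & $n^{-1/2}+\xi^{2/3}$ & $d^{1/4}n^{-1/2}+\min\{\sqrt d\,\xi^{2/3},\xi^{2/5}\}$\\
\bottomrule
\end{tabular}
\caption{Population guarantees of polynomial-time algorithms, up to logarithmic factors.}\label{tab}
\end{table}

\noindent{\bf 1. The exponent $2/3$ for curvature:} We combine randomly signed escape steps with an estimator whose privacy cost depends on displacement over dyadic time intervals. The curvature error then decays with the same exponents in $n$ and $\epsilon$ as the gradient error. If the per-sample Hessians have constant rank, the two bounds agree in their dependence on $d$ as well.

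\noindent{\bf 2. Rates that improve with the initial gap:} We reuse the sample and remove the resulting bias by reweighting. The sampling terms of our bound do not depend on the initial gap, and the privacy terms shrink with it. For bounded losses, an exponential-time warm start then improves on the term $\xi^{2/3}$ whenever $d\ll n\epsilon$ (Corollary~\ref{co-warm}).

\noindent{\bf 3. Application to distributed learning:} The polynomial-time algorithm reads data only through noisy averages. Its guarantees carry over to heterogeneous clients and an untrusted server (Theorem~\ref{th-dist}).

All proofs are in the Appendix.

\section{Related Work}

\paragraph{Private Stochastic Optimization}
For first-order stationarity, Arora et al.~\cite{arora} proved the rate $\tO(\xi^{2/3})$ for the empirical risk and $\tO(n^{-1/3}+\xi^{1/2})$ for the population risk. The tree of gradient differences that we use comes from~\cite{asi,arora}. Lowy, Ullman and Wright~\cite{luw} introduced the warm start by the exponential mechanism. Given a bounded set containing a minimizer, their exponential-time population SOSP rate is $\tO((\zeta/n)^{1/3}+(\zeta\xi)^{3/7})$, where $\zeta=\sqrt{d/n}+d/(n\epsilon)$.

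\paragraph{Finding Second-Order Stationary Points (SOSP)}
Giving a negative-curvature step a random sign is a standard way to cancel its first-order effect~\cite{natasha,spider}. Here the signs also reduce the privacy cost. Recursive Hessian estimates appear in~\cite{lt}. Our eigenvector routine is a noisy power method~\cite{hp}, stopped by a distance test as in~\cite{tao,lt}.

\paragraph{Adaptive Data Reuse}
DP limits overfitting~\cite{dfh,bns}, but the standard argument leaves a bias of order $\epsilon$. For scalar queries, sharper sample bounds are the subject of recent work; see~\cite{grib} and the mechanism of Lyu used in~\cite{cs}. We claim no novelty for scalar queries. We need private estimates in Euclidean and operator norm, and prove these from scratch. The ideas we borrow are checking against a holdout~\cite{dfh}, learning weights online from discrepancies~\cite{hr}, conditioning the sample on the transcript~\cite{rrst,jung}, dimension-free noise in linear prediction~\cite{jt}, and the unit energy gain of the LMS filter~\cite{hsk}.

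\paragraph{Distributed Learning}
We adopt the untrusted-server model of~\cite{lr}. First-order guarantees for private distributed learning appear in~\cite{diff2}, and second-order guarantees in~\cite{tao}.

\section{Limitations of the State-of-the-Art}

This section is motivation only and is not used in the proofs.

\subsection{Limitation 1: Paying for the Length of the Escape Path}
An escape step along curvature $-\gamma$ has length about $\gamma$ and gains about $\gamma^3$. A run may contain $\gamma^{-3}$ such steps, of total length $\gamma^{-2}$. An estimator refreshed once per unit of length therefore needs $\gamma^{-2}$ refreshes. With random signs, however, $k$ steps move the model by only about $\gamma\sqrt k$. An estimator that pays for displacement needs about $\gamma^{-1}$ refreshes, as many as a first-order method with tolerance $\gamma$.

\subsection{Limitation 2: Paying for Fresh Samples}
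Giving each of $K$ refreshes its own batch multiplies the sample size by $K$. Reusing one batch costs only a factor $\sqrt K$ for privacy, but makes the iterates depend on that batch. We correct this dependence with weights learned from a sequence of increasingly private holdout sets.

\section{Preliminaries}\label{sec-pre}

\noindent{\bf Notations.} The norm $\|\cdot\|$ is Euclidean for vectors and the operator norm for matrices. For symmetric $H$, put $\Lambda(H)=\max\{0,-\lambda_{\min}(H)\}$. We take $\epsilon,\delta,\omega\in(0,1]$, where $\omega$ is the failure probability, and set
\[
\ell=\lceil C_0\log(2nd/(\delta\omega))\rceil .
\]
The letters $C,c$ denote positive absolute constants, and $\tO$ hides powers of $\ell$. A probability is \emph{negligible} if it is at most $(2nd)^{O(1)}e^{-\ell}$. Under our sample bound, all step counts and inverse parameters are at most $(2nd)^{O(1)}$. For large $C_0$, negligible probabilities are thus far below $\delta$ and $\omega$, even after union bounds. Their contributions to the expectations below are absorbed in the constants.

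\medskip\noindent{\bf Stochastic Optimization.} Records lie in a standard Borel space $\mathcal Z$ and are drawn i.i.d.\ from $\D$. The population risk is $F(x)=\E_{z\sim\D}f(x;z)$.

\begin{assumption}\label{as-loss}
Each $f(\cdot;z)$ is $G$-Lipschitz, with an $M$-Lipschitz gradient and a $\rho$-Lipschitz Hessian.
\end{assumption}
\begin{assumption}\label{as-gap}
The initial point $x_1$ satisfies $F(x_1)-\inf F\le U$ for a known $U>0$.
\end{assumption}

Assumption~\ref{as-gap} is weaker than the bounded range assumed in~\cite{tao}. We treat $G,M,\rho$ as constants and rescale $f$ so that all three are at most $1$.

\begin{definition}
A point $x$ is an $(\alpha,\gamma)$-SOSP if $\|\nabla F(x)\|\le\alpha$ and $\Lambda(\nabla^2F(x))\le\gamma$. An $\alpha$-SOSP is an $(\alpha,\sqrt{\rho\alpha})$-SOSP.
\end{definition}

\noindent{\bf Distributed Learning.} Each of $m$ clients holds $n$ independent records from its own law $\D_j$, and $\D=\frac1m\sum_j\D_j$.

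\medskip\noindent{\bf Differential Privacy.} An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(D)\in O]\le e^\epsilon\Pr[\mathcal A(D')\in O]+\delta$ for every event $O$ and all $D,D'$ that differ by replacing one record. A distributed protocol is inter-client record-level DP (ICRL-DP) if each client's messages satisfy this for that client's records.

\medskip\noindent{\bf Gaussian Protocols.} We split the data into disjoint \emph{blocks}. A block $S$ consists of $b$ independent records whose laws average to $\D$. Write $S(\phi)=\frac1b\sum_{z\in S}\phi(z)$ and $\D(\phi)=\E_{z\sim\D}\phi(z)$.

To \emph{release} $S(\phi)$ at scale $\sigma$ is to publish $S(\phi)+\mathcal N(0,\sigma^2\mathbf I)$. The \emph{cost} of this release is $\sup_z\|\phi(z)\|^2/\sigma^2$. A matrix is released as a vector of $d^2$ entries and then symmetrized, so its cost uses the Frobenius norm. A \emph{protocol} is a bounded sequence of releases and public random draws, each chosen from the preceding transcript.

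\begin{lemma}[Privacy]\label{le-priv}
Let $\tau\le1$ and $\Bud(\tau)=b^2\tau^2/(16\ell)$. Suppose that on every dataset the total cost on $S$ is at most $\Bud(\tau)$, except with probability $\delta'$. Then the transcript is $(\tau,\delta'+e^{-\ell})$-DP in the records of $S$.
\end{lemma}

\section{A Generic Diffusive Descent Framework}\label{sec-frame}

\subsection{Algorithm and Oracle Setup}

Fix $0<\alpha\le\gamma\le1$ and set
\begin{equation}\label{eq-par}
\theta=\min\{\alpha^2,\gamma^3\},\qquad T=\lceil U/\theta\rceil,\qquad \eta=\theta/\alpha,\qquad p=\theta/\gamma^3 .
\end{equation}

\begin{algo}[\texttt{Diffusive-Descent}]\label{al-main}
For $t=1,\dots,T$:
\begin{enumerate}\itemsep0pt
\item The oracles fix a public vector $\hat g_t$ and a symmetric matrix $H_t$, which may stay hidden.
\item Toss a coin with heads probability $p$. On heads, ask the curvature oracle for a public $v_t$ with $\|v_t\|\le1$. On tails, set $v_t=0$.
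\item Draw a uniform sign $s_t$ and set $x_{t+1}=x_t-\eta\,\hat g_t/\|\hat g_t\|+\gamma s_tv_t$, with $0/0=0$.
\end{enumerate}
Output a point $\hat x$ chosen uniformly from $x_1,\dots,x_T$.
\end{algo}

The oracles need to be accurate only on average.

\begin{condition}\label{con}
We have $\frac1T\sum_t\E\|\hat g_t-\nabla F(x_t)\|\le\alpha$ and $\frac1T\sum_t\E\|H_t-\nabla^2F(x_t)\|\le\gamma$. Moreover, given the data, the past and heads at step $t$, the mean of $v_t^\top H_tv_t$ is at most $\gamma-\Lambda(H_t)/(16\ell)$.
\end{condition}

\subsection{Main Results for the Framework}

Let $2^{k(t)}$ be the largest power of two dividing $t$, and let $\pi(t)=t-2^{k(t)}$. Define
\[
r_t=\min\{1,\|x_t-x_{\pi(t)}\|\}\ \text{ if }\pi(t)\ge1,\qquad r_t=1\ \text{ if }\pi(t)=0 .
\]
The privacy cost of tracking derivatives will be proportional to $\sum_tr_t^2$. The path may have length of order $U/\alpha+U/\gamma^2$, but the second term does not appear in this sum.

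\begin{lemma}[Dyadic Variation]\label{le-var}
On every dataset and for any oracles, $\sum_{t\le T}r_t^2\le C\ell^3(1+U/\alpha)$, except with negligible probability.
\end{lemma}

\begin{theorem}[Convergence]\label{th-frame}
Under Assumptions~\ref{as-loss} and~\ref{as-gap} and Condition~\ref{con},
\[
\E\left[\frac{\|\nabla F(\hat x)\|}{\alpha}+\frac{\Lambda(\nabla^2F(\hat x))}{32\ell\gamma}\right]\le7 .
\]
\end{theorem}

\section{Improved Error Rates for Finding SOSP in DP Stochastic Optimization}\label{sec-dp}

\subsection{Private Gradient and Curvature Oracles}

The first component finds negative curvature from noisy matrix-vector products.

\begin{algo}[$\texttt{Probe}(H,\lambda_0)$, for symmetric $H$ with $\|H\|\le1$ and $0<\lambda_0\le1/2$]
For $\lambda=\frac12,\frac14,\dots$, as long as $\lambda\ge\lambda_0/2$, set $y=0$ and repeat the following $1/\lambda$ times:
\[
y\gets y-(Hy+\nu),\qquad \nu\sim\mathcal N(0,\sigma^2\mathbf I),\qquad\sigma^2=\lambda/(64\ell d).
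\]
As soon as $\|y\|\ge1$, return $y/\|y\|$. If this never happens, return $0$.
\end{algo}

In every use, $H$ is a sum of one or two block averages of public matrix functions of norm at most $1$. Each noisy product is obtained from one release per block, with the variance divided equally.

\begin{lemma}\label{le-probe}
\texttt{Probe} costs at most $C\ell d/\lambda_0^2$ on each block. Except with negligible probability, its output satisfies $v^\top Hv\le\lambda_0-\Lambda(H)/(16\ell)$.
\end{lemma}

The second component removes the bias caused by reuse. It rests on the fact that a private transcript always admits good weights close to $1$.

\begin{lemma}[Ideal Weights]\label{le-ideal}
Let the transcript be $(\tau,\delta_0)$-DP in a block $S$, with $\tau\le1/2$ and $\delta_0$ negligible. There are random weights $w^*\in[1-2\tau,1+2\tau]^b$ on the records of $S$ with the following property. For each vector or symmetric-matrix function $\phi$ that is determined by the transcript and has $\sup_z\|\phi(z)\|\le1$,
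\[
\|S(w^*\phi)-\D(\phi)\|\le13\sqrt{\ell/b}
\]
except with negligible probability.
\end{lemma}

These weights depend on $\D$, so we learn a substitute. Fix $\tau,\beta\in(0,\frac12]$ and a number of calls $I\ge\beta^{-2}$. Put
\[
L=\max\{0,\lceil\log_2(\tau/\beta)\rceil\},\qquad \tau_j=2^{-j}\tau,\qquad K_j=\tau_j^2/\beta^2 .
\]
A \emph{ladder} owns blocks $S_0,\dots,S_L$ and public functions $w_0,\dots,w_L:\mathcal Z\to[0,2]$, initially equal to $1$. It works either on vectors or on symmetric matrices.

\begin{algo}[$\texttt{Ladder}(\phi)$, for a public $\phi$ with $\sup_z\|\phi(z)\|\le1$]\leavevmode
\begin{enumerate}\itemsep0pt
\item Draw $J\in\{-1,\dots,L-1\}$ with $\Pr[J\ge j]=K_j/I$ for $0\le j<L$.
\item For $j=0,\dots,J$, define a test function $q_j$. In vector mode, $q_j=\phi$. In matrix mode, let $D_j=S_j(w_j\phi)-S_{j+1}(w_{j+1}\phi)$, compute $u_j^\pm=\texttt{Probe}(\pm D_j/4,\beta)$, and put
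\[
q_j(z)=(2L)^{-1/2}\big((u_k^\pm)^\top\phi(z)\,u_k^\pm\big)_{0\le k\le j,\ \pm}\in\R^{2j+2}.
\]
Release $S_j(w_jq_j)$ and $S_{j+1}(w_{j+1}q_j)$ at scale $\beta$. Let $Y_j$ be the first minus the second.
\item Output the current $w_0$. Then, for $0\le j\le J$, replace $w_j(z)$ by $w_j(z)-\langle Y_j,q_j(z)\rangle$, clipped to $[0,2]$.
\end{enumerate}
\end{algo}

\begin{lemma}[Calibration]\label{le-ladder}
Let $b\ge C\ell/\beta^2$ in vector mode, or $b\ge C\ell^2\sqrt d/\beta^2$ in matrix mode. Suppose the rest of the protocol does not touch $S_1,\dots,S_L$. Suppose also that, on every dataset, it spends at most $\Bud(\tau)/2$ on $S_0$ except with negligible probability. Then the transcript is $(\tau_j,\delta_0)$-DP in each $S_j$, with $\delta_0$ negligible. For adaptively chosen $\phi_1,\dots,\phi_I$, the outputs $w_{0,1},\dots,w_{0,I}$ satisfy
\[
\frac1I\sum_{i=1}^I\E\|S_0(w_{0,i}\phi_i)-\D(\phi_i)\|\le C\ell^4\beta .
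\]
\end{lemma}

The third component follows a derivative along the path. Let $\Phi_t(z)$ be either $\nabla f(x_t;z)$ or $\nabla^2f(x_t;z)$. Put $\Phi_0=\hat\Phi_0=0$ and $R=\lceil\beta^{-2}\rceil$.

\begin{algo}[\texttt{Track}, at step $t$]
Let $\phi_t=(\Phi_t-\Phi_{\pi(t)})/2$. Call $\texttt{Ladder}(\phi_t)$ exactly $R\,2^{k(t)}$ times, and let $\bar w_t$ be the average output. Release $S_0(\bar w_t\phi_t)$ at scale $\beta/\sqrt d$, obtaining $Z_t$. Output $\hat\Phi_t=\hat\Phi_{\pi(t)}+2Z_t$.
\end{algo}

\begin{lemma}[Tracking]\label{le-track}
The releases $Z_t$ have total cost at most $4d\beta^{-2}\sum_tr_t^2$ for gradients, and $4d^2\beta^{-2}\sum_tr_t^2$ for Hessians. Under the hypotheses of Lemma~\ref{le-ladder}, $\frac1T\sum_t\E\|\hat\Phi_t-\D(\Phi_t)\|\le C\ell^5\beta$.
\end{lemma}

We obtain $\hat g_t$ by running \texttt{Track} on gradients. The curvature oracle has its own ladder and comes in two forms.
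\begin{itemize}\itemsep0pt
\item \emph{Tracking oracle.} $H_t$ is the output of \texttt{Track} on Hessians. The vector $v_t$ is a unit bottom eigenvector of $H_t$ if $\Lambda(H_t)>0$, and is $0$ otherwise.
\item \emph{Probing oracle.} Call the ladder $R$ times on $\nabla^2f(x_t;\cdot)$, with average output $\bar w_t$. Let $H_t=S_0(\bar w_t\nabla^2f(x_t;\cdot))$. On heads, return $v_t=\texttt{Probe}(H_t/2,\gamma/4)$.
\end{itemize}
The tracking oracle yields the exponent $2/3$. The probing oracle is cheaper in high dimension.

\subsection{Error Rate Analysis}

\begin{theorem}\label{th-main}
Let Assumptions~\ref{as-loss} and~\ref{as-gap} hold, let $0<\alpha\le\gamma\le1$, and define
\[
N(\alpha,\gamma)=\frac1{\alpha^2}+\frac{\sqrt d}{\gamma^2}
+\frac{\sqrt d}{\epsilon\alpha}\sqrt{1+\frac U\alpha}
+\frac{\sqrt d}{\epsilon\gamma}\sqrt{\min\Big\{d\Big(1+\frac U\alpha\Big),\,1+\frac U{\gamma^3}\Big\}} .
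\]
If $n\ge\ell^{C}N(\alpha,\gamma)$, there is a polynomial-time $(\epsilon,\delta)$-DP algorithm that returns an $(\alpha,\gamma)$-SOSP of $F$ with probability at least $1-\omega$.
\end{theorem}

\begin{corollary}\label{co-rates}
For $U=O(1)$, each of the following is achievable in polynomial time.
\begin{enumerate}\itemsep0pt
\item[(a)] $\alpha=\gamma=\tO\big(d^{1/4}n^{-1/2}+(d/(n\epsilon))^{2/3}\big)$.
\item[(b)] $\alpha=\tO(n^{-1/2}+\xi^{2/3})$ and $\gamma=\tO\big(d^{1/4}n^{-1/2}+\min\{\sqrt d\,\xi^{2/3},\xi^{2/5}\}\big)$. In particular, the output is an $\tO(n^{-1/2}+\xi^{2/3})$-SOSP.
\item[(c)] $\alpha=\tO(n^{-1/2}+\xi^{2/3})$ and $\gamma=\sqrt\kappa\,\alpha$, provided every $\nabla^2f(x;z)$ has rank at most a known $\kappa\ge1$.
\end{enumerate}
\end{corollary}

\begin{corollary}[Warm Start]\label{co-warm}
Let Assumption~\ref{as-loss} hold and let $\zeta=\sqrt{d/n}+d/(n\epsilon)\le1$. Suppose that $|f|\le1$, or that a known ball of radius $O(1)$ contains a minimizer of $F$. Then an exponential-time $(\epsilon,\delta)$-DP algorithm achieves Corollary~\ref{co-rates}(b) with $\xi$ replaced by $\sqrt\zeta\,\xi$. In particular, it finds an $\alpha$-SOSP with
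\[
\alpha=\tO\big(n^{-1/2}+\zeta^{1/3}\xi^{2/3}\big).
\]
\end{corollary}

Since $\zeta\ge\max\{\xi,n^{-1/2}\}$, each term is at most the corresponding term in the bound of~\cite{luw}. For constant $\epsilon$, the rate is $\tO(n^{-1/2}+\sqrt d\,n^{-5/6})$, which is $\tO(n^{-1/2})$ for $d\le n^{2/3}$.

\begin{remark}[The Rate $n^{-1/2}$ Is Necessary for Each Tolerance]
Let $f(x;z)=\cos(x+2\pi z/3)$ for $x\in\R$ and $z\in\{0,1,2\}$. Let $P_k$ put mass $h=1/(12\sqrt n)$ on $k$ and spread the rest uniformly, so that $F_k(x)=h\cos(x+2\pi k/3)$. At every $x$, some $k$ has $F_k''(x)\le-h/2$. On uniform data, the output of any algorithm therefore satisfies this for some fixed $k$ with probability at least $1/3$. The KL divergence of $P_k$ from uniform is at most $2h^2$. By Pinsker's inequality, the probability is at least $1/4$ on $n$ samples from $P_k$. The same argument applies to the event $|F_k'(x)|\ge h/2$.
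\end{remark}

\begin{remark}[On the Square-Root Relation]
The choice $\gamma\asymp\sqrt\alpha$ in~\cite{tao} is motivated by a lower bound of~\cite{yin}. That bound concerns algorithms that see only adversarially perturbed gradients. It does not apply to algorithms with access to the sampled losses.
\end{remark}

\section{Extension to Distributed Learning}\label{sec-dist}

Each client contributes equally many records to every block. For a release at scale $\sigma$, each client sends its local average plus $\mathcal N(0,m\sigma^2\mathbf I)$, and the server broadcasts the mean of the messages. Clients compute the weights of their own records from these broadcasts.

\begin{theorem}\label{th-dist}
Let each client hold $n\ge C\ell^2$ records, where $\ell$ is defined with $mn$ in place of $n$. Theorem~\ref{th-main} and Corollary~\ref{co-rates} hold under $(\epsilon,\delta)$-ICRL-DP with $(n,\epsilon)$ replaced by $(mn,\epsilon/\sqrt m)$. In particular, with $\xi_m=\sqrt d/(\sqrt m\,n\epsilon)$, one can achieve
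\[
\alpha=\tO\Big(\frac1{\sqrt{mn}}+\xi_m^{2/3}\Big),\qquad
\gamma=\tO\Big(\frac{d^{1/4}}{\sqrt{mn}}+\min\{\sqrt d\,\xi_m^{2/3},\xi_m^{2/5}\}\Big).
\]
\end{theorem}

For comparison, \cite[Theorem~3]{tao} gives $\alpha=\tO((mn)^{-1/3}+\xi_m^{2/5})$ and $\gamma=O(\sqrt\alpha)$. Our algorithm ends with a selection step. It compares only $O(\log(2/\omega))$ candidates, so it avoids the loss from selection analyzed in~\cite{tao}.

\section{Limitation Discussion}

We prove no matching lower bound for the privacy terms, or for the factor $d^{1/4}$ in the curvature error. For unrestricted Hessians, the exponent $2/3$ comes with a larger power of $d$. The corresponding terms of Corollary~\ref{co-rates} are below $\xi^{2/5}$ when $d<(n\epsilon)^{4/7}$ in part (a), and when $d<(n\epsilon)^{8/19}$ in part (b). Unlike the method of~\cite{tao}, ours makes many passes over the data and evaluates second derivatives. Its logarithmic factors are large and have not been optimized.

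\section{Conclusion}

The curvature error of a private algorithm can decay with the same exponents in $n$ and $\epsilon$ as its gradient error, in both the central and the distributed model. It remains open whether the extra dimension factors in the curvature bound are necessary.

\appendix

\section{Useful Facts for Analysis}

\subsection{Probability Tools}

\begin{lemma}[{\cite[Theorem~3.5]{pin}, \cite[Theorem~7.1]{tropp}}]\label{le-az}
Let $X_i$ be martingale differences with values in a Euclidean space or in the symmetric $d\times d$ matrices. If $\|X_i\|\le c_i$ for constants $c_i$, then $\|\sum_iX_i\|^2\le8\ell\sum_ic_i^2$ with probability at least $1-2de^{-\ell}$.
\end{lemma}

We also use three standard facts. A binomial variable of mean $\mu$ exceeds $2\mu+\ell$ with probability at most $e^{-\ell}$. A standard Gaussian $g$ has $g^2\le2\ell$ with probability at least $1-2e^{-\ell}$. A $d\times d$ matrix of independent standard Gaussians has expected operator norm at most $2\sqrt d$~\cite[Theorem~7.3.1]{ver}.

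\subsection{Proof of Lemma~\ref{le-priv}}

\begin{proof}
Let $S'$ differ from $S$ in one record. For the $k$th release on this block, put $\Delta_k=(S(\phi_k)-S'(\phi_k))/\sigma_k$. When the protocol runs on $S$, the log-likelihood ratio of the transcript is $X+V/2$, where
\[
X=\sum_k\langle\Delta_k,\nu_k\rangle,\qquad V=\sum_k\|\Delta_k\|^2,
\]
and the $\nu_k$ are fresh standard Gaussians. If the cost bound holds, then $V\le4\Bud(\tau)/b^2=\mu^2$ with $\mu=\tau/(2\sqrt\ell)$.

For every $a$ we have $\E\exp(aX-a^2V/2)=1$. Taking $a=\sqrt{2\ell}/\mu$ gives $\Pr[X>\mu\sqrt{2\ell},\,V\le\mu^2]\le e^{-\ell}$. So the log-likelihood ratio is at most $\mu\sqrt{2\ell}+\mu^2/2\le\tau$, except with probability $\delta'+e^{-\ell}$. This implies the claim.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec-frame}}

\subsection{Proof of Lemma~\ref{le-var}}

\begin{proof}
Condition on all $T$ coins. Except with negligible probability, at most $2pT+\ell$ of them are heads. For $\pi(t)\ge1$, let $h_t$ count the heads in the interval $[\pi(t),t)$.

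The gradient steps in this interval have total length at most $\eta2^{k(t)}$. The escape steps $\gamma s_iv_i$ are martingale differences, because $s_i$ is drawn after $v_i$. By Lemma~\ref{le-az} and a union bound, their sum has squared norm at most $8\ell\gamma^2h_t$ for all $t$, except with negligible probability. Since $\min\{1,(y+y')^2\}\le2y+2y'^2$ for $y,y'\ge0$,
\[
r_t^2\le2\eta\,2^{k(t)}+16\ell\gamma^2h_t .
\]
Fix $k$. The intervals with $k(t)=k$ are disjoint, and only $t=2^k$ has $\pi(t)=0$. Hence
\[
\sum_{t:\,k(t)=k}r_t^2\le1+2\eta T+16\ell\gamma^2(2pT+\ell).
\]
By \eqref{eq-par} and $\alpha\le\gamma$, we have $\gamma^2pT=\theta T/\gamma\le\eta T\le1+U/\alpha$. Summing over the at most $\ell$ values of $k$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{th-frame}}

\begin{proof}
Write $g=\nabla F(x_t)$, $A=\nabla^2F(x_t)$, $e_t=\|\hat g_t-g\|$ and $e_t'=\|H_t-A\|$. For the step $h=x_{t+1}-x_t$, Assumption~\ref{as-loss} gives
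\[
F(x_{t+1})-F(x_t)\le\langle g,h\rangle+\tfrac12h^\top Ah+\tfrac16\|h\|^3 .
\]
We have $\langle g,\hat g_t/\|\hat g_t\|\rangle\ge\|g\|-2e_t$ and $\|h\|^3\le4\eta^3+4\gamma^3\|v_t\|^3$. The terms linear in $s_t$ vanish on averaging over the sign, which leaves at most
\[
-\eta\|g\|+2\eta e_t+\tfrac12\eta^2+\tfrac12\gamma^2v_t^\top Av_t+\tfrac23\eta^3+\tfrac23\gamma^3\|v_t\|^3 .
\]
The function $\Lambda$ is $1$-Lipschitz. Given heads, Condition~\ref{con} therefore bounds the mean of $v_t^\top Av_t$ by $\gamma-\Lambda(A)/(16\ell)+2e_t'$. Using $\eta=\theta/\alpha$, $p\gamma^3=\theta$ and $\eta^3\le\eta^2\le\theta$, we obtain
\[
\E[F(x_{t+1})-F(x_t)]\le\theta\,\E\left[-\frac{\|g\|}\alpha-\frac{\Lambda(A)}{32\ell\gamma}+\frac{2e_t}\alpha+\frac{e'_t}\gamma+\frac73\right].
\]
Sum over $t$ and use $F(x_1)-F(x_{T+1})\le U\le\theta T$. The expectation in the theorem is then at most $1+2+1+7/3<7$.
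\end{proof}

\section{Omitted Proofs in Section~\ref{sec-dp}}

\subsection{Proof of Lemma~\ref{le-probe}}

\begin{proof}
Every queried vector has $\|y\|<1$. The stage with threshold $\lambda$ thus costs $O(1/(\lambda\sigma^2))=O(\ell d/\lambda^2)$, and these costs form a geometric series.

Condition on $H$, and consider one stage without its stopping rule. Along an eigenvector of $H$ with eigenvalue $h$, the $k$th iterate is a centered Gaussian with variance
\[
V_k(h)=\sigma^2\sum_{i=0}^{k-1}(1-h)^{2i},\qquad k\le1/\lambda .
\]

\emph{A returned vector has negative curvature.} If $h\ge-\lambda$, then $V_k(h)\le e^2\sigma^2/\lambda\le8\sigma^2/\lambda$. If $h>0$, then $hV_k(h)\le\sigma^2$. Except with negligible probability, every squared coordinate of every iterate is at most $2\ell V_k(h)$. On this event, the coordinates with $h\ge-\lambda$ have total squared norm at most $1/4$. Those with $h>0$ contribute at most $\lambda/32$ to $y^\top Hy$. So whenever $\|y\|\ge1$,
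\[
y^\top Hy\le-\lambda\big(\|y\|^2-\tfrac14\big)+\tfrac\lambda{32}\le-\tfrac\lambda2\|y\|^2 .
\]

\emph{Large negative curvature forces a return.} Suppose $4\ell\lambda\le\Lambda(H)$, so that $4\ell\lambda\le1$. Since $1+a\ge2^a$ on $[0,1]$, the final variance along a bottom eigenvector is at least $\sigma^2(1+4\ell\lambda)^{1/\lambda}\ge\sigma^22^{4\ell}$. That coordinate lies in $(-1,1)$ with probability at most $2^{-2\ell}/\sigma$, which is negligible.

If $\Lambda(H)\ge4\ell\lambda_0$, some listed $\lambda$ lies in $(\Lambda(H)/(8\ell),\Lambda(H)/(4\ell)]$. The routine returns at that stage or earlier, so $v^\top Hv\le-\Lambda(H)/(16\ell)$. Otherwise, $v^\top Hv\le0\le\lambda_0-\Lambda(H)/(16\ell)$.
\end{proof}

\subsection{Proof of Lemma~\ref{le-ideal}}

\begin{proof}
Let $S=(z_1,\dots,z_b)$ with $z_i\sim P_i$, and let $\Pi$ be the transcript. Put $W_i=(\Pi,z_1,\dots,z_{i-1})$. Let $\mathbb Q$ be the law of $(W_i,z_i)$, and let $\mathbb P$ be the product of its two marginals.

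If we run the protocol with $z_i$ replaced by an independent copy and record $(W_i,z_i)$, the result has law $\mathbb P$. Conditioning on all records and on the copy, privacy gives $\mathbb P(O)\le e^\tau\mathbb Q(O)+\delta_0$ for every $O$. The same holds with $\mathbb P$ and $\mathbb Q$ exchanged.

Let $\mathsf p,\mathsf q$ be their densities with respect to $\mathbb P+\mathbb Q$. Define $w_i^*$ as $(\mathsf p/\mathsf q)(W_i,z_i)$ clipped to $[e^{-\tau},e^\tau]\subseteq[1-2\tau,1+2\tau]$. This definition does not involve $\phi$, and
\[
\int|w_i^*\mathsf q-\mathsf p|=\int(\mathsf p-e^\tau\mathsf q)_++\int(e^{-\tau}\mathsf q-\mathsf p)_+\le2\delta_0 .
\]
The function $\phi$ is determined by $W_i$, and the two laws have the same $W_i$-marginal. Hence $B_i=\E[w_i^*\phi(z_i)\mid W_i]-P_i(\phi)$ satisfies $\E\|B_i\|\le2\delta_0$.

The variables $X_i=w_i^*\phi(z_i)-\E[w_i^*\phi(z_i)\mid W_i]$ are martingale differences of norm at most $4$. Since the $P_i$ average to $\D$,
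\[
S(w^*\phi)-\D(\phi)=\frac1b\sum_iX_i+\frac1b\sum_iB_i .
\]
By Lemma~\ref{le-az}, the first term has norm at most $12\sqrt{\ell/b}$, except with negligible probability. By Markov's inequality, the second has norm at most $1/b$, except with probability $2b\delta_0$.
\end{proof}

\subsection{Proof of Lemma~\ref{le-ladder}}

\begin{proof}
Say that level $j$ is \emph{active} in call $i$ if $J_i\ge j$. Note that $L\le\ell$ and $\|q_j(z)\|\le1$, and that $1\le K_j\le I$ for $j<L$.

\textbf{Privacy.} Level $j$ is active at most $3\ell K_j$ times, except with negligible probability. Each activation touches only $S_j$ and $S_{j+1}$. It costs $O(\beta^{-2})$ in vector mode and, by Lemma~\ref{le-probe}, $O(\ell d\beta^{-2})$ in matrix mode. Since $K_{j-1}=4K_j$, the ladder spends $O(\ell\tau_j^2\beta^{-4})$ or $O(\ell^2d\tau_j^2\beta^{-4})$ on $S_j$, respectively. This is at most $\Bud(\tau_j)/2$, so Lemma~\ref{le-priv} gives the privacy claim.

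Lemma~\ref{le-ideal} now applies to every $S_j$, with error at most $\beta/2$. Write $e_{j,i}(q)=S_j(w_{j,i}q)-\D(q)$, where $w_{j,i}$ is the weight function at the start of call $i$.

\textbf{The top level.} We have $w_L\equiv1$ and $\tau_L\le\beta$. Thus, for each $q$ of norm at most $1$ determined by the transcript,
\begin{equation}\label{eq-top}
\|e_{L,i}(q)\|\le\beta/2+2\tau_L\le5\beta/2
\end{equation}
except with negligible probability. This proves the lemma if $L=0$, so assume $L\ge1$.

\textbf{One level.} Fix $j<L$. For random vectors $X_i$ defined whenever level $j$ is active, set
\[
[X]_j^2=\frac1I\sum_i\E\big[\|X_i\|^2\mid J_i\ge j\big]=\frac1{K_j}\,\E\sum_{i:\,J_i\ge j}\|X_i\|^2 .
\]
This is a seminorm. Identify weights on $S_j=(z_1,\dots,z_b)$ with vectors in $\R^b$, and give $\R^b$ the inner product $\frac1b\sum_ku_ku_k'$. For an active call $i$, let $A_iu=\frac1b\sum_ku_kq_{j,i}(z_k)$. Then $\|A_i\|\le1$ and $(A_i^*y)_k=\langle y,q_{j,i}(z_k)\rangle$.

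Let $w^*$ be the ideal weights of $S_j$, and define
\[
\varrho_i=A_iw^*-\D(q_{j,i}),\qquad a_i=e_{j,i}(q_{j,i})-\varrho_i,\qquad a_i'=e_{j+1,i}(q_{j,i})-\varrho_i .
\]
We have $\|\varrho_i\|\le3$ always, and $\|\varrho_i\|\le\beta/2$ except with negligible probability. Hence $[\varrho]_j\le\beta$. Moreover,
\[
a_i=A_i(w_{j,i}-w^*),\qquad Y_j=a_i-a_i'+\nu_i,
\]
with fresh noise $\nu_i\sim\mathcal N(0,2\beta^2\mathbf I)$. Clipping is the projection onto $[0,2]^b$, which contains $w^*$. Expand the square, and use $\|A_i^*\|\le1$ together with the identity $-2\langle a-a',a\rangle+\|a-a'\|^2=\|a'\|^2-\|a\|^2$. This gives
\begin{align*}
\|w_{j,i+1}-w^*\|^2-\|w_{j,i}-w^*\|^2\le{}&\|a_i'\|^2-\|a_i\|^2+\|A_i^*\nu_i\|^2\\
&+2\big\langle A_i^*\nu_i,\ A_i^*(a_i-a_i')-(w_{j,i}-\mathbf1)\big\rangle\\
&+2\big\langle A_i^*\nu_i,\ w^*-\mathbf1\big\rangle .
\end{align*}
Sum over the active calls and take expectations. There are four contributions to bound.
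\begin{itemize}\itemsep0pt
\item The initial squared distance is at most $4\tau_j^2=4K_j\beta^2$.
\item Each $\|A_i^*\nu_i\|^2$ has conditional mean at most $2\beta^2$, for a total of $2K_j\beta^2$.
\item The second line has mean zero. Indeed, $a_i-a_i'$ does not involve $w^*$, so the right factor is fixed before $\nu_i$ is drawn.
\item In the third line, $w^*$ may depend on the noise. The vectors $A_i^*\nu_i$ are martingale differences, so Cauchy--Schwarz bounds the total by $4\tau_j\,\E\|\sum_iA_i^*\nu_i\|\le4\tau_j\sqrt{2K_j}\,\beta\le6K_j\beta^2$.
\end{itemize}
Therefore $[a]_j^2\le[a']_j^2+12\beta^2$, and the triangle inequality yields
\begin{equation}\label{eq-rung}
[e_j(q_j)]_j\le[e_{j+1}(q_j)]_j+6\beta .
\end{equation}

\textbf{Chaining the levels.} The draw $J_i$ is independent of the data and the earlier transcript. For every value $J_i\ge j$, the function $q_{j,i}$ is generated by the same rule from the weights at the start of the call. For $j+1<L$, the law of $e_{j+1,i}(q_{j,i})$ is thus the same given $J_i\ge j$ as given $J_i\ge j+1$. The coordinates of $q_j$ are among those of $q_{j+1}$, so
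\[
[e_{j+1}(q_j)]_j=[e_{j+1}(q_j)]_{j+1}\le[e_{j+1}(q_{j+1})]_{j+1}.
\]
By \eqref{eq-top}, $[e_L(q_{L-1})]_{L-1}\le3\beta$. Downward induction with \eqref{eq-rung} now gives
\begin{equation}\label{eq-all}
[e_j(q_j)]_j\le9L\beta,\qquad[e_{j+1}(q_j)]_j\le9L\beta\qquad(0\le j<L).
\end{equation}

\textbf{Vector mode.} Here $q_{0,i}=\phi_i$, and $e_{0,i}(\phi_i)$ is independent of $J_i$. The claim follows from \eqref{eq-all} with $j=0$.

\textbf{Matrix mode.} One of the two signs has $\Lambda(\pm D_j)=\|D_j\|$. By Lemma~\ref{le-probe}, except with negligible probability, an active call satisfies
\begin{align*}
\|D_{j,i}\|&\le16\ell\max_\pm\big|(u_j^\pm)^\top D_{j,i}u_j^\pm\big|+64\ell\beta\\
&\le16\ell\sqrt{2L}\,\|e_{j,i}(q_{j,i})-e_{j+1,i}(q_{j,i})\|+64\ell\beta .
\end{align*}
The matrix $D_{j,i}=e_{j,i}(\phi_i)-e_{j+1,i}(\phi_i)$ is defined for every call and is independent of $J_i$. So \eqref{eq-all} gives $\frac1I\sum_i\E\|D_{j,i}\|\le C\ell L^{3/2}\beta$. Finally, $e_{0,i}(\phi_i)=\sum_{j<L}D_{j,i}+e_{L,i}(\phi_i)$. With \eqref{eq-top}, the mean error is at most $C\ell L^{5/2}\beta\le C\ell^4\beta$.
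\end{proof}

\subsection{Proof of Lemma~\ref{le-track}}

\begin{proof}
Assumption~\ref{as-loss} gives $\|\bar w_t(z)\phi_t(z)\|\le2r_t$. The Frobenius norm is at most $\sqrt d$ times the operator norm. The cost bounds follow.

The ladder receives $I=R\sum_t2^{k(t)}$ calls, and $R\le I\le RT\ell$. The error at time $t$ is the sum of $2(Z_s-\D(\phi_s))$ over the positive indices $s=t,\pi(t),\pi(\pi(t)),\dots$. An index $s$ occurs in this list only if $s\le t<s+2^{k(s)}$. Thus
\[
\sum_t\E\|\hat\Phi_t-\D(\Phi_t)\|\le2\sum_s2^{k(s)}\,\E\|Z_s-\D(\phi_s)\| .
\]
The noise in $Z_s$ has expected norm at most $2\beta$. By convexity and Lemma~\ref{le-ladder},
\[
\sum_s2^{k(s)}\,\E\|S_0(\bar w_s\phi_s)-\D(\phi_s)\|\le\frac IR\,C\ell^4\beta .
\]
The total is at most $CT\ell^5\beta$.
\end{proof}

\subsection{Proof of Theorem~\ref{th-main}}

\begin{proof}
We find a $(19\alpha,C\ell^2\gamma)$-SOSP. Running with both tolerances divided by $C\ell^2$ then gives the theorem.

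\textbf{Parameters.} Make $Q=\lceil\log_2(2/\omega)\rceil$ runs of Algorithm~\ref{al-main} on disjoint data. Each run has two ladders and one test block $S_{\rm test}$. There are $O(\ell^2)$ blocks, so we may take $b\ge C\ell^{12}N(\alpha,\gamma)$.

Both ladders use $\tau=\epsilon/2$. The gradient ladder uses $\beta=c\alpha/\ell^5$, and the Hessian ladder uses $\beta=c\gamma/\ell^5$. Choose the tracking oracle if $d(1+U/\alpha)\le1+U/\gamma^3$, and the probing oracle otherwise. We have $T\le1+U/\alpha^3\le n^2$, and weights need to be stored only at the records. The running time is therefore polynomial.

\textbf{Privacy.} The first two terms of $N(\alpha,\gamma)$ supply the block sizes required by Lemma~\ref{le-ladder}. Consider the costs on the blocks $S_0$ incurred outside the ladders. There are $O(\ell(1+U/\gamma^3))$ heads, except with negligible probability. By Lemmas~\ref{le-var}, \ref{le-probe} and~\ref{le-track}, the following bounds hold on every dataset, except with negligible probability:
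\begin{align*}
\text{gradient tracking:}&\quad C\ell^{13}\,d\,\alpha^{-2}(1+U/\alpha),\\
\text{tracking oracle:}&\quad C\ell^{13}\,d^2\gamma^{-2}(1+U/\alpha),\\
\text{probing oracle:}&\quad C\ell^{2}\,d\,\gamma^{-2}(1+U/\gamma^3).
\end{align*}
The last two terms of $N(\alpha,\gamma)$ make the two relevant costs at most $\Bud(\tau)/2$. The test below costs $O(\ell d/\alpha^2)\le\Bud(\tau)$. Every record lies in at most one block, so Lemmas~\ref{le-priv} and~\ref{le-ladder} show that the entire transcript is $(\epsilon,\delta)$-DP.

\textbf{One run.} For small $c$, Lemmas~\ref{le-ladder} and~\ref{le-track} give the two error bounds in Condition~\ref{con}. The requirement on $v_t$ is immediate for the tracking oracle and follows from Lemma~\ref{le-probe} for the probing oracle. By Theorem~\ref{th-frame} and Markov's inequality, each run independently has probability at least $1/2$ of producing $x$ with
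\begin{equation}\label{eq-good}
\|\nabla F(x)\|/\alpha+\Lambda(\nabla^2F(x))/(32\ell\gamma)\le14 .
\end{equation}

\textbf{Selection.} For each output $x$, let $H=S_{\rm test}(\nabla^2f(x;\cdot))$ and do the following.
\begin{itemize}\itemsep0pt
\item Release $S_{\rm test}(\nabla f(x;\cdot))$ at scale $\alpha/\sqrt{2\ell d}$. Let $\hat a$ be the norm of the result.
\item Compute $v=\texttt{Probe}(H,\gamma/2)$ and release $-v^\top Hv$ at scale $\gamma/\sqrt{2\ell}$. Let $\hat c$ be the positive part of the result.
\end{itemize}
Return the output with the smallest score $\hat a/\alpha+\hat c/(32\ell\gamma)$.

The test block is independent of $x$. By Lemma~\ref{le-az}, its gradient and Hessian at $x$ have errors at most $\alpha$ and $\gamma$, except with negligible probability. Lemma~\ref{le-probe} and the Gaussian tail bound then give, with the same exception,
\[
\big|\hat a-\|\nabla F(x)\|\big|\le2\alpha,\qquad
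\frac{\Lambda(\nabla^2F(x))}{16\ell}-3\gamma\le\hat c\le\Lambda(\nabla^2F(x))+2\gamma .
\]
With probability at least $1-\omega$, these hold for all runs and some run satisfies \eqref{eq-good}. The smallest score is then at most $17$. The returned point has gradient norm at most $19\alpha$ and negative curvature at most $C\ell^2\gamma$.
\end{proof}

\subsection{Proof of Corollary~\ref{co-rates}}

\begin{proof}
A tolerance of $1$ is met everywhere. If $\alpha\ge1$, return $x_1$. If $\alpha<1\le\gamma$, apply Theorem~\ref{th-main} with $\gamma=1$, where the second and fourth terms of $N$ are at most the third. So assume $\gamma<1$ and $\xi<1$. For $U=O(1)$, the theorem requires, up to logarithmic factors,
\[
\alpha\ge n^{-1/2}+\xi^{2/3},\qquad
\gamma\ge\alpha+d^{1/4}n^{-1/2}+\min\{\sqrt d\,\xi/\sqrt\alpha,\ \xi^{2/5}\}.
\]
Setting $\alpha=\gamma$ gives (a), and using $\sqrt\alpha\ge\xi^{1/3}$ gives (b). The last claim in (b) holds because $d^{1/4}n^{-1/2}\le\xi^{1/2}\le\xi^{2/5}\le\xi^{1/3}$.

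For (c), use the tracking oracle. Each Hessian difference $\phi_t(z)$ has rank at most $2\kappa$, and hence Frobenius norm at most $\sqrt{2\kappa}\,r_t$. Run its ladder in vector mode on $\phi_t/\sqrt{2\kappa}$, with parameter $\beta/\sqrt{2\kappa}$ and $R=\lceil2\kappa/\beta^2\rceil$. This needs $b\ge C\ell\kappa/\beta^2$ and gives mean error $C\ell^4\beta$ on $\phi_t$, even in Frobenius norm. The releases $Z_t$, still at scale $\beta/\sqrt d$, cost at most $8\kappa d\beta^{-2}\sum_tr_t^2$. The second and fourth terms of $N$ become
\[
\frac\kappa{\gamma^2}\qquad\text{and}\qquad\frac{\sqrt{\kappa d}}{\epsilon\gamma}\sqrt{1+U/\alpha}.
\]
At $\gamma=\sqrt\kappa\,\alpha$, these equal the first and third terms.
\end{proof}

\subsection{Proof of Corollary~\ref{co-warm}}

\begin{proof}
On a finite set $\mathcal X$ with scores of sensitivity $s$, the exponential mechanism~\cite{mt} is $\epsilon$-DP. With probability at least $1-\omega$, it returns a point whose score is within $(2s/\epsilon)\log(|\mathcal X|/\omega)$ of the minimum. Following~\cite{luw}, we use it on half of the data to choose $x_1$.

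Suppose first that $|f|\le1$, and put $\Psi(x)=F(x)+3\|x\|/n^3$. Outside the ball of radius $n^3$ about the origin, $\Psi>\Psi(0)$. Let $\mathcal X$ be a $(1/n)$-net of this ball with $|\mathcal X|\le(3n^4)^d$. Score its points by the empirical version of $\Psi$, which has sensitivity $O(1/n)$. Hoeffding's inequality and a union bound over $\mathcal X$ give $\Psi(x_1)\le\inf\Psi+C\ell\zeta$ with probability at least $1-\omega/2$.

The proof of Theorem~\ref{th-main} uses Assumption~\ref{as-gap} only to bound $F(x_1)-F(x_{T+1})$. Since $\|x_{T+1}-x_1\|\le2T\le2n^2$, this difference is at most $C\ell\zeta+6/n$. We may therefore take $U=O(\ell\zeta)$.

If instead a known ball with center $x_0$ contains a minimizer, use a $(1/n)$-net of that ball, the bounded losses $f(x;z)-f(x_0;z)$, and no penalty. This gives the same $U$.

Now apply Theorem~\ref{th-main} to the other half of the data, with failure probability $\omega/2$. The halves are disjoint, so the combination is $(\epsilon,\delta)$-DP. Put $\bar\xi=\sqrt\zeta\,\xi$. Since $\xi\le\zeta\le1$, we have $\xi\le\bar\xi^{2/3}\le\bar\xi^{2/5}$. Up to logarithmic factors, the sample condition is thus met by
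\[
\alpha=n^{-1/2}+\bar\xi^{2/3},\qquad\gamma=d^{1/4}n^{-1/2}+\min\{\sqrt d\,\bar\xi^{2/3},\bar\xi^{2/5}\}.
\]
Finally, $\gamma^2\le2\xi+2\bar\xi^{4/5}\le4\alpha$.
\end{proof}

\section{Omitted Proofs in Section~\ref{sec-dist}}

\begin{proof}[Proof of Theorem~\ref{th-dist}]
There are $O(\ell^2)$ blocks, so each client can place the same positive number $b/m$ of records in each, with $b=\Omega(mn/\ell^2)$. The records of a block are independent, and their laws average to $\D$. This is all that the preceding proofs use.

Run the central protocol with privacy parameter $\epsilon/\sqrt m$, so that $\tau=\epsilon/(2\sqrt m)$. The mean of the clients' messages has exactly the law of a central release. The accuracy guarantees and cost bounds are therefore unchanged.

The full list of messages is itself a Gaussian protocol, on the clients' sub-blocks of size $b/m$. Its noise variances are $m$ times larger. Except with negligible probability, the cost on any sub-block is at most
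\[
\frac{\Bud(\tau)}m=\frac{(b/m)^2(\epsilon/2)^2}{16\ell}.
\]
Lemma~\ref{le-priv}, applied with block size $b/m$, shows that all messages together are $(\epsilon,\delta)$-DP in each record of each client.
\end{proof}

\end{document}
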